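# How far the quadratic growth of the Hamiltonian can be relaxed in a second-order sufficient condition for a weak local minimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Mayer problem with free endpoints and inequality control constraints whose active gradients are linearly independent. Let the second variation at an extremal be coercive on the critical cone. For one constraint, Osmolovskii proved that the extremal is a weak local minimizer if the Hamiltonian grows quadratically on the set $m(\varepsilon)$ where the multiplier is positive but smaller than $\varepsilon$. We determine which slower growth rates suffice. Suppose that $\operatorname{meas} m(\varepsilon)=O(\varepsilon^\alpha)$ and that the growth is of order $r>2$. For $C^\infty$ data, minimality is guaranteed if and only if $r<\max\{3,2+2\alpha\}$ when the control set has no corners, and if and only if $r<2+\alpha$ when it has a corner. These are cases of an exact criterion for doubling rates and concave moduli of continuity of the second derivatives. We also find the spaces $L^s$, $1\le s\le2$, in which quadratic growth of the cost is guaranteed. The counterexamples are constructed on every control set of the class with nonempty boundary.

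**Keywords:** critical cone, weak local minimum, second-order sufficient condition, growth of the Hamiltonian, control constraint, critical exponent

## 1. Introduction

We study weak local minima in the problem

$$\min\ J(x,u):=F(x(0),x(1)),\tag{1}$$
$$\dot x(t)=f(x(t),u(t))\quad\text{for a.a. }t\in[0,1],\tag{2}$$
$$G_i(u(t))\le0,\quad i=1,\dots,k,\quad\text{for a.a. }t\in[0,1].\tag{3}$$

Here $x\in W^{1,1}$ and $u\in L^\infty$ take values in $\mathbb R^n$ and $\mathbb R^m$, and $F,f,G$ are at least $C^2$. The control set is $U=\{u:G(u)\le0\}$, and the gradients of the active constraints are assumed linearly independent. A *corner* is a point of $U$ at which at least two constraints are active.

Coercivity of the second variation on the critical cone does not by itself imply a weak local minimum. One remedy is to enlarge the cone; see, for instance, Osmolovskii and Veliov (2023). Another is to impose a condition on the increment of the Hamiltonian $H=pf$ along the extremal $(\hat x,\hat u)$ with adjoint variable $\hat p$:

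$$h(t,v):=H(\hat x(t),\hat u(t)+v,\hat p(t))-H(\hat x(t),\hat u(t),\hat p(t)).\tag{4}$$

For conditions of this kind, see Milyutin and Osmolovskii (1998), Bonnans and Osmolovskii (2010), Osmolovskii (2012), and Bonnans, Dupuis and Pfeiffer (2014).

Our starting point is the theorem of Osmolovskii (2022), which concerns $k=1$. In addition to coercivity, it requires

$$h(t,v)\ge C|v|^2\quad\text{for small }v\text{ with }\hat u(t)+v\in U,\tag{5}$$

with $C>0$, but only on the set $m(\varepsilon)$ where the multiplier lies in $(0,\varepsilon)$. The control may be merely measurable. The conclusion is quadratic growth of the cost in $L^2$.

For minimality alone, the minimum principle requires only $C=0$. Moreover, the measure of $m(\varepsilon)$ tends to zero with $\varepsilon$. It is therefore natural to ask how much of (5) can be exchanged for smallness of this set. Suppose that

$$\operatorname{meas}m(\varepsilon)=O(\varepsilon^\alpha),\qquad h(t,v)\ge C|v|^r\ \text{ in place of (5)},\tag{6}$$

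where $\alpha>0$ and $r>2$. We prove that coercivity and (6) guarantee a weak local minimum exactly in the following ranges.

| Control set | Class of $f$ and $G$ | Exact range of $r$ |
|---|---|---|
| no corners | $C^2$ | $r\le 2+\alpha$ |
| no corners | $C^{2,\beta}$, $0<\beta\le1$ | $r<2+\max\{\beta,(1+\beta)\alpha\}$ |
| no corners | $C^\infty$ | $r<\max\{3,2+2\alpha\}$ |
| with a corner | any of these classes | $r<2+\alpha$ |

Thus, for one constraint, smoothness improves the exponent up to the class $C^{2,1}$ and no further. A single corner removes the whole gain. One polynomial problem, Example 2.1, realizes the critical exponent of the third row for every $\alpha$.

Measure conditions like the one in (6) are standard for bang-bang controls, where they lead to quadratic growth in $L^1$; see Casas, Wachsmuth and Wachsmuth (2017) and Christof and Wachsmuth (2018). Wachsmuth and Wachsmuth (2022) obtain such growth for control costs that are convex but not uniformly convex. Here the Hamiltonian need not be convex in the control. It may have a second, almost minimal point that approaches $\hat u(t)$ as the multiplier tends to zero. The exponents reflect how close that point can be. To our knowledge, these thresholds are new.

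Section 2 contains the assumptions, the results and two explicit examples. The sufficient conditions are proved in Section 3, and their sharpness in Section 4.

## 2. Main results

Write $w=(x,u)$, $q=(x(0),x(1))$ and $\mathcal W=W^{1,1}\times L^\infty$. Pairs satisfying (2) and (3) are *admissible*, and a *weak local minimum* is a local minimum in $\mathcal W$. Put

$$\bar H(w,p,\lambda)=H(w,p)+\lambda G(u),\qquad I(u)=\{i:G_i(u)=0\}.$$

**Assumption 2.1** *For every $u\in U$, the gradients $G_i'(u)$, $i\in I(u)$, are linearly independent.*

**Assumption 2.2** *The pair $\hat w$ is admissible, and there are $\hat p\in W^{1,1}$ and $\hat\lambda\in L^\infty$ such that $(-\hat p(0),\hat p(1))=F'(\hat q)$ and, almost everywhere,*

$$-\dot{\hat p}=H_x(\hat w,\hat p),\qquad \bar H_u(\hat w,\hat p,\hat\lambda)=0,\qquad \hat\lambda\ge0,\qquad\hat\lambda G(\hat u)=0.$$

Define the pointwise critical cone, the *critical cone* and the *quadratic form* by

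$$\mathcal K(t)=\{v:\ G_i'(\hat u(t))v\le0\text{ for }i\in I(\hat u(t)),\text{ with equality if }\hat\lambda_i(t)>0\},$$
$$K=\{w\in\mathcal W:\ \dot x=f'(\hat w)w,\ \ u(t)\in\mathcal K(t)\text{ a.e.}\},$$
$$\Omega(w)=\langle F''(\hat q)q,q\rangle+\int_0^1\langle\bar H_{ww}(\hat w,\hat p,\hat\lambda)w,w\rangle\,dt.$$

**Assumption 2.3** *For some $c_0>0$, we have $\Omega(w)\ge c_0(|x(0)|^2+\|u\|_2^2)$ on $K$.*

Let $\sigma(t)$ be the smallest positive component of $\hat\lambda(t)$, with $\sigma(t)=\infty$ if there is none. Set

$$m(\varepsilon)=\{t\in[0,1]:\sigma(t)<\varepsilon\}.$$

For $k=1$, the functions $\hat\lambda$ and $|H_u(\hat w,\hat p)|$ are comparable. These sets are then equivalent to those of Osmolovskii (2022), up to constant factors in $\varepsilon$. We call $v$ *feasible at $t$* if $\hat u(t)+v\in U$.

A *gauge* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$, tends to $0$ at $0$, and is doubling: $g(2a)\le\mathrm{const}\cdot g(a)$. The symbols $O$ and $o$ applied to gauges refer to the limit at $0$.

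Fix gauges $\omega,\mu,\kappa$, with $\omega$ concave. A function is of class $C^{2,\omega}$ if, on each compact set, its second derivatives have a multiple of $\omega$ as a modulus of continuity. Every $C^2$ mapping belongs to such a class. Concavity gives $a=O(\omega(a))$.

**Assumption 2.4** *The following three conditions hold.*

*(i) The mappings $f$ and $G$ are of class $C^{2,\omega}$.*

*(ii) $\operatorname{meas}m(\varepsilon)=O(\mu(\varepsilon))$.*

*(iii) There are $C>0$ and $\varepsilon_0>0$ such that, for a.a. $t\in m(\varepsilon_0)$,*

$$h(t,v)\ge C\kappa(|v|)\,|v|^2\quad\text{for all }v\text{ feasible at }t\text{ with }|v|<\varepsilon_0.\tag{7}$$

The geometry of $U$ enters through the functions

$$\omega_*(a)=\begin{cases}\omega(a)&\text{if }U\text{ has no corners},\\ 1&\text{if }U\text{ has a corner},\end{cases}\qquad\quad\varphi(a)=\mu\big(a\,\omega_*(a)\big).\tag{8}$$

Note that $\varphi$ is a gauge. For $1\le s\le2$, we say that the cost has *quadratic growth in $L^s$* if there are $c,\delta>0$ such that

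$$J(w)-J(\hat w)\ge c\big(\|x-\hat x\|_\infty^2+\|u-\hat u\|_s^2\big)\tag{9}$$

for every admissible $w$ with $\|w-\hat w\|_\infty<\delta$. This implies a strict weak local minimum.

**Theorem 2.1 (sufficient conditions)** *Suppose that Assumptions 2.1–2.4 hold.*

*(a) If $\varphi=o(\kappa)$, the cost has quadratic growth in $L^1$.*

*(b) If $1<s<2$ and $\varphi^{2/s-1}=O(\kappa)$, it has quadratic growth in $L^s$.*

*(c) If $\kappa\ne O(\omega_*)$, it has quadratic growth in $L^2$.*

In case (c), condition (7) turns out to imply (5). Outside this case, neither (a) nor (b) can be improved on any control set with nonempty boundary.

**Theorem 2.2 (sharpness)** *Let $G\in C^{2,\omega}$ satisfy Assumption 2.1, let $U$ have a boundary point, and let $\kappa=O(\omega_*)$. In each of the following cases there exist $f$, a quadratic $F$ and a pair $\hat w$, with $n=3$, that satisfy Assumptions 2.2–2.4 and have the stated property.*

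*(a) If $\varphi\neq o(\kappa)$, the pair $\hat w$ is not a weak local minimizer.*

*(b) If $1<s\le2$ and $\varphi^{2/s-1}\ne O(\kappa)$, the cost does not have quadratic growth in $L^s$.*

*In both cases $\hat u(t)$ minimizes the Hamiltonian over all of $U$. In addition, each of the following can be arranged separately.*

- *If $G\in C^\infty$, and either $U$ has a corner or $\omega(a)=a$, then $f\in C^\infty$.*
- *If $U$ has no corners and $a=O(\varphi(a))$, then $\hat u$ is constant.*

**Corollary 2.1** *Fix a row of the table in Section 1 and a mapping $G$ as in that row, satisfying Assumption 2.1, with $\partial U\ne\emptyset$. Assumptions 2.2, 2.3 and condition (6) imply a weak local minimum in all problems of that class with this $G$ if and only if $r$ lies in the indicated range.*

*Proof.* Take $\mu(\varepsilon)=\varepsilon^\alpha$ and $\kappa(a)=a^{r-2}$. The last three rows follow from the two theorems with $\omega_*(a)=a^\beta$, $a$ and $1$, respectively. In the first row, the data belong to some $C^{2,\omega}$ and $\varphi(a)=o(a^\alpha)$, which gives sufficiency. If $r>2+\alpha$, choose $\beta\in(0,1]$ with $\max\{\beta,(1+\beta)\alpha\}\le r-2$. Then apply Theorem 2.2 with an $\omega$ such that $\omega(a)\ge a^\beta$ and $G\in C^{2,\omega}$. □

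The theorems also give the best Lebesgue exponent. Put $\vartheta=\alpha$ if $U$ has a corner. Put $\vartheta=(1+\beta)\alpha$ if it has none, the data are $C^{2,\beta}$, and $r\ge2+\beta$. For $2<r<2+\vartheta$, the largest $s$ for which (9) is guaranteed is

$$s=\frac{2\vartheta}{\vartheta+r-2}.$$

The guarantee of minimality is lost exactly when this number reaches $1$.

For one constraint, the restriction on constant controls in Theorem 2.2 is also exact.

**Theorem 2.3 (continuous controls)** *Let $k=1$, let $\hat u$ be continuous, and let Assumptions 2.1–2.3 and 2.4(i), (ii) hold. If $\liminf_{a\to0+}\varphi(a)/a=0$, then (7) with $C=0$ implies quadratic growth in $L^1$.*

For $C^{2,\beta}$ data and $\mu(\varepsilon)=\varepsilon^\alpha$, the condition on $\varphi$ means $\alpha>1/(1+\beta)$. The next two examples show that neither the continuity of $\hat u$ nor the restriction $k=1$ can be omitted.

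**Example 2.1** Let $G(u)=u(u-1)$, so that $U=[0,1]$, and consider

$$\dot x_1=\tfrac12,\quad\dot x_2=1-u,\quad\dot x_3=u(1-u),\quad\dot x_4=u(1-u)\big((u-x_1)^2+x_1x_2\big),$$
$$J=|x(0)|^2+x_4(1)-x_4(0)-13\,(x_3(1)-x_3(0))^2.$$

Let $E\subset[0,1]$ be any measurable set such that $e(t):=\operatorname{meas}(E\cap[0,t])>0$ for all $t>0$. Put $\hat u=0$ on $E$, $\hat u=1$ elsewhere, and $\hat x=(t/2,e(t),0,0)$.

Then $\hat p=(0,0,0,1)$. The multiplier equals $t^2/4+te(t)/2$ on $E$ and is at least $1/4$ elsewhere. Hence $u=0$ and $\Omega(w)=2|x(0)|^2$ on $K$. For $\varepsilon\le1/4$, $t\in E$ and $0\le v\le1/2$, we have

$$\operatorname{meas}m(\varepsilon)\le e(2\sqrt\varepsilon),\qquad h(t,v)\ge\tfrac v2\big((v-\tfrac t2)^2+\tfrac t2e(t)\big)\ge\tfrac18e(v)v^2.$$

For the last inequality, treat $t\le v$ and $t\ge v$ separately.

Since $0<e(t)\le t$, there are arbitrarily small $a$ with $e(a/2)\le\frac23e(a)$. For such an $a$, change the control to $t/2$ on $E\cap[0,a]$ and keep $x(0)=0$. Then $Y:=x_3(1)\ge ae(a)/24$ and $x_2(t)\le e(t)$. It follows that

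$$x_4(1)\le\tfrac12ae(a)Y\le12Y^2,\qquad J\le-Y^2<0=J(\hat w).$$

Thus $\hat w$ is not a weak local minimizer, however thin $E$ is. For $\alpha\ge1/2$, the set $E=\bigcup_{j\ge1}[2^{-j},2^{-j}+2^{-2\alpha j}]$ gives (6) with $r=2+2\alpha$. For $\alpha\le1/2$, the set $E=[0,1]$ gives (6) with $r=3$.

**Example 2.2** Consider the quadratic problem

$$\min\ \int_0^1\big((u_1+u_2-t)^2+2u_1u_2+t^2u_1\big)\,dt-2\Big(\int_0^1u_1\,dt\Big)^2,\qquad u_1,u_2\ge0.$$

It is put into the form (1)–(3) as in (22) below. For $\hat u(t)=(0,t)$ we have $\hat\lambda=(2t+t^2,0)$, so $\alpha=1$. Critical directions have $u_1=0$, and the second variation on them is $2\|u_2\|_2^2$.

Estimate (24) below, with $a=t$ and $\kappa(a)=a$, gives $h(t,v)\ge|v|^3/64$ for feasible $v$ with $|v|\le1$. Nevertheless, replacing $\hat u$ by $(t,0)$ on $[0,a]$ lowers the cost by $a^4/4$.

## 3. Proofs of the sufficient conditions

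Steps 1°–7° prove Theorem 2.1, and Step 8° proves Theorem 2.3. The letters $c$ and $L$ denote positive constants that may change from line to line but do not depend on $t$, $v$, $\varepsilon$ or $\delta$. Smallness of $v$ is always uniform in $t$. We discard null sets of $t$ and assume that $\hat u$ takes values in a compact set $U_0\subset U$.

### Step 1°

For $v$ feasible at $t$, put

$$P(t,v)=-\hat\lambda G(\hat u+v)\ge0,\qquad d(t,v)=\sum_{i:\ \hat\lambda_i(t)>0}|G_i(\hat u+v)|.$$

For arbitrary $v$, put

$$R(t,v)=\bar H(\hat x,\hat u+v,\hat p,\hat\lambda)-\bar H(\hat w,\hat p,\hat\lambda),\qquad Q(t,v)=\tfrac12\langle\bar H_{uu}(\hat w,\hat p,\hat\lambda)v,v\rangle.$$

Assumption 2.2 and Taylor's formula give

$$h=P+R,\qquad|R(t,v)-Q(t,v)|\le L|v|^2\omega(|v|).\tag{10}$$

By Assumption 2.1 and compactness, the matrices of active gradients at points of $U_0$ have uniformly bounded right inverses. For active $i$, we have $G_i'(\hat u)v=G_i(\hat u+v)+O(|v|^2)$. Hence, for small feasible $v$,

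$$\operatorname{dist}(v,\mathcal K(t))\le L\big(d(t,v)+|v|^2\big).\tag{11}$$

Assumption 2.3 implies the Legendre condition

$$Q(t,v)\ge\tfrac12c_0|v|^2\quad\text{for a.a. }t\text{ and all }v\in\mathcal K(t).\tag{12}$$

To see this, let $u(t)$ be the projection of a fixed rational vector onto $\mathcal K(t)$ for $t$ in an interval $V$, and let $u=0$ elsewhere. Take $x(0)=0$. The terms of $\Omega$ that involve $x$ are $O((\operatorname{meas}V)^2)$. Lebesgue differentiation gives (12) for these projections, which are dense in $\mathcal K(t)$.

By (10)–(12), there is $\theta>0$ such that $h(t,v)\ge c|v|^2$ for all small feasible $v$ with $d(t,v)\le\theta|v|$. Consequently, for a.a. $t\in m(\varepsilon_0)$ and each small feasible $v$,

$$h(t,v)\ge c|v|^2\qquad\text{or}\qquad P(t,v)\ge\theta\sigma(t)|v|.\tag{13}$$

### Step 2°

We claim that, for a.a. $t\in m(\varepsilon_0)$ and small feasible $v$,

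$$h(t,v)\ge\tfrac12P(t,v)-L|v|^2\omega_*(|v|).\tag{14}$$

If $\omega_*=1$, this follows from (10). Suppose that $U$ has no corners. We use a one-sided form of the argument behind the inequality of Glaeser (1963) for nonnegative functions.

Let $G_i$ be active at $\hat u(t)$. By compactness, the other constraints are negative in a ball about $\hat u(t)$ whose radius does not depend on $t$. Given a small vector $z$ and a small number $y\le0$, move $z$ parallel to $G_i'(\hat u)$. This produces a feasible $z'$ with

$$G_i(\hat u+z')=y,\qquad|z'-z|\le L|G_i(\hat u+z)-y|.\tag{15}$$

Take $z=2v$ and $y=2G_i(\hat u+v)$. Then $z'=2v+O(|v|^2)$ and $P(t,z')=2P(t,v)$. By (7) and (10),

$$0\le h(t,z')\le2P(t,v)+4Q(t,v)+L|v|^2\omega(|v|).$$

Inserting the resulting lower bound for $Q(t,v)$ into (10) proves (14). Near a corner this argument fails, because the doubled variation may violate an inactive constraint.

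### Step 3°

Suppose that $\kappa\ne O(\omega_*)$. Then $U$ has no corners. Let $t\in m(\varepsilon_0)$, let $G_i$ be the active constraint, and let $e$ be a unit vector with $G_i'(\hat u)e\le0$.

Apply (15) with $z=ae$ and $y=aG_i'(\hat u)e$. We obtain a feasible vector $ae+O(a^2)$. Hence (7) and (10) give, for small $a$,

$$c\,\kappa(a)\le L\sigma(t)/a+Q(t,e)+L\omega(a).$$

Fix a small $a$ with $L\omega(a)\le c\kappa(a)/3$, and then $\varepsilon_1\le\varepsilon_0$ with $L\varepsilon_1/a\le c\kappa(a)/3$. Since $Q(t,\cdot)$ is even, it is uniformly positive definite on $\mathbb R^m$ for $t\in m(\varepsilon_1)$. By (10), condition (5) holds on $m(\varepsilon_1)$.

### Step 4°

In this step and the next, assume that $\kappa=O(\omega_*)$. With $L$ from (14), define $b(t)>0$ on $m(\varepsilon_0)$ by

$$\theta\sigma(t)=4L\,b(t)\,\omega_*(b(t)).$$

Assumption 2.4(ii) and the doubling property give a constant $L_1$ such that

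$$\operatorname{meas}\{t\in m(\varepsilon_0):b(t)<\tau\}\le L_1\varphi(\tau),\qquad0<\tau\le1.\tag{16}$$

If $|v|\le b(t)$ and the second alternative in (13) holds, then (14) yields

$$h(t,v)\ge\tfrac14\theta\sigma(t)|v|\ge c\,|v|\,b(t)\kappa(b(t)).$$

If $|v|\ge b(t)$, we use (7). Thus, for all small feasible $v$,

$$h(t,v)\ge c\min\{|v|^2,\ |v|B\kappa(B)\},\qquad B:=\max\{|v|,b(t)\}.\tag{17}$$

### Step 5°

Let $1\le s<2$ and $A=m(\varepsilon)$, where $\varepsilon\le\varepsilon_0$. We may assume that $\operatorname{meas}A>0$. Let $v(\cdot)$ be measurable and feasible, with $\|v\|_\infty<\delta$ and $\delta$ small.

Split $A$ into the set $A_1$ where the first term in (17) is the minimum, and its complement $A_2$. Put $N_i=\|v\chi_{A_i}\|_s$, where $\chi$ denotes a characteristic function. Hölder's inequality gives

$$\int_{A_1}h(t,v)\,dt\ge c\,(\operatorname{meas}A)^{1-2/s}N_1^2.$$

Suppose that $N_2>0$. Let $\tau$ be the largest number of the form $2^{-j}$, $j\ge0$, such that

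$$L_1\tau^s\varphi(\tau)\le\tfrac12N_2^s.$$

Since $N_2\le\delta$, we have $\tau\le\tau_\delta$, where $\tau_\delta\to0$ as $\delta\to0$. Maximality and doubling imply $N_2\le L\tau\varphi(\tau)^{1/s}$.

By (16), the part of $A_2$ where $B<\tau$ contributes at most $N_2^s/2$ to $\int_{A_2}|v|^s\,dt$. On the remaining part,

$$|v|B\kappa(B)\ge|v|^sB^{2-s}\kappa(B)\ge|v|^s\tau^{2-s}\kappa(\tau).$$

Therefore

$$\int_{A_2}h(t,v)\,dt\ge c\,\tau^{2-s}\kappa(\tau)N_2^s\ge c\,\kappa(\tau)\varphi(\tau)^{1-2/s}N_2^2.$$

Adding the two estimates, we get

$$\int_Ah(t,v)\,dt\ge c\min\Big\{(\operatorname{meas}A)^{1-2/s},\ \inf_{0<\tau\le\tau_\delta}\frac{\kappa(\tau)}{\varphi(\tau)^{2/s-1}}\Big\}\,\|v\chi_A\|_s^2.\tag{18}$$

### Step 6°

We now estimate the cost without using (7). The idea of separating the variation on $m(\varepsilon)$ and correcting the rest to a critical direction is taken from Osmolovskii (2022).

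Let $w$ be admissible, with $(y,v)=w-\hat w$ and $\|w-\hat w\|_\infty<\delta$. For $A=m(\varepsilon)$, put

$$v^0=v-v\chi_A,\qquad\rho=\|v\chi_A\|_1,\qquad\gamma=|y(0)|^2+\|v^0\|_2^2,\qquad\Pi=\int_{[0,1]\setminus A}P(t,v)\,dt.$$

We claim that there is $L_2$, independent of $\varepsilon$, such that for each $\varepsilon$ and all sufficiently small $\delta$,

$$J(w)-J(\hat w)\ge\frac{c_0}{16}\gamma+\int_Ah(t,v)\,dt-L_2\rho^2.\tag{19}$$

Gronwall's inequality gives $\|y\|_\infty\le L(\sqrt\gamma+\rho)$. Integration by parts and Assumption 2.2 give

$$J(w)-J(\hat w)=F(q)-F(\hat q)-F'(\hat q)(q-\hat q)+\int_0^1\big(H(w,\hat p)-H(\hat w,\hat p)-H_x(\hat w,\hat p)y\big)\,dt.$$

On $A$, the integrand equals

$$h(t,v)+\tfrac12\langle H_{xx}y,y\rangle+O(|y||v|)+o(|y|^2).$$

Outside $A$, it equals

$$P(t,v)+\tfrac12\langle\bar H_{ww}(y,v),(y,v)\rangle+o(|y|^2+|v|^2).$$

Here the Hessians are evaluated along the extremal. Consequently,

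$$J(w)-J(\hat w)\ge\tfrac12\Omega(y,v^0)+\Pi+\int_Ah\,dt-L(\sqrt\gamma+\rho)\rho-o(1)(\gamma+\rho^2),\tag{20}$$

where $o(1)\to0$ as $\delta\to0$.

Let $\bar v(t)$ be the projection of $v^0(t)$ onto $\mathcal K(t)$. Let $\bar y$ solve the linearized equation with control $\bar v$ and $\bar y(0)=y(0)$. Then $(\bar y,\bar v)\in K$.

We have $|v^0-\bar v|\le\delta$ everywhere, $\bar v=0$ on $A$, and $d\le P/\varepsilon$ outside $A$. Thus (11) implies

$$\|v^0-\bar v\|_2^2\le L\delta(\Pi/\varepsilon+\gamma).$$

The linearization error in the state equation is at most $L\delta(|y|+|v|)$. By Gronwall's inequality, the quantity $D=\|y-\bar y\|_\infty+\|v^0-\bar v\|_2$ therefore satisfies

$$D^2\le L\rho^2+L\delta(\Pi/\varepsilon+\gamma).$$

Put $\bar\gamma=|y(0)|^2+\|\bar v\|_2^2$, so that $\bar\gamma\ge\gamma/2-D^2$. Assumption 2.3 and Young's inequality give

$$\Omega(y,v^0)\ge c_0\bar\gamma-L(\sqrt{\bar\gamma}\,D+D^2)\ge\tfrac14c_0\gamma-LD^2.$$

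Substitute this into (20) and apply Young's inequality to $\sqrt\gamma\rho$. For small $\delta$, the term $L\delta\Pi/\varepsilon$ is absorbed by $\Pi$, and (19) follows.

### Step 7°

In each case of Theorem 2.1 we can choose first $\varepsilon$ and then $\delta$ so that (19) holds and

$$\int_Ah(t,v)\,dt\ge2(L_2+1)\rho^2.\tag{21}$$

In case (c), this follows from Step 3°, the Cauchy–Schwarz inequality and $\operatorname{meas}m(\varepsilon)\to0$. Since (c) has the strongest conclusion, we may assume $\kappa=O(\omega_*)$ in (a) and (b). Both hypotheses imply $\varphi=o(\kappa)$, so (21) follows from (18) with $s=1$.

Now (19) and (21) give

$$J(w)-J(\hat w)\ge\frac{c_0}{16}\gamma+\rho^2+\frac12\int_Ah(t,v)\,dt.$$

The first two terms dominate a multiple of $\|y\|_\infty^2+\|v^0\|_2^2+\|v\chi_A\|_1^2$, which proves (a). The last term dominates a multiple of $\|v\chi_A\|_s^2$ in case (b), by (18). In case (c) it dominates a multiple of $\|v\chi_A\|_2^2$, by Step 3°. This proves Theorem 2.1. □

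### Step 8°

Assume the hypotheses of Theorem 2.3. Then $\hat x$ and $\hat p$ are $C^1$. The multiplier has a continuous representative, equal to $|H_u(\hat w,\hat p)|/|G'(\hat u)|$ where $G(\hat u)=0$ and to zero elsewhere.

Let $Z=\{t:\hat\lambda(t)=0\}$. We show that, for a.a. $t$ near any given $t_0\in Z$ and all small feasible $v$,

$$h(t,v)\ge c\min\{|v|^2,\ t(1-t)|v|\}.\tag{$*$}$$

*Case (i): $Z$ has positive measure in every neighbourhood of $t_0$.* For $t\in Z$, the cone $\mathcal K(t)$ contains a half-space, so (12) holds on all of $\mathbb R^m$. By continuity, $Q(t,\cdot)$ is uniformly positive definite near $t_0$, and $(*)$ follows. This use of continuity at a junction goes back at least to Dunn and Tian (1992).

*Case (ii): $\hat\lambda>0$ almost everywhere near $t_0$.* Then $G(\hat u)=0$ near $t_0$. By (12) and continuity, $Q(t_0,\cdot)$ is positive definite on $\ker G'(\hat u(t_0))$. Hence the system $\bar H_u=0$, $G=0$ has a nonsingular Jacobian in $(u,\lambda)$.

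By the implicit function theorem, $\hat u$ and $\hat\lambda$ are $C^1$ near $t_0$. Differentiating the system shows that their derivatives have modulus of continuity $O(\omega)$. If $\dot{\hat\lambda}(t_0)=0$, then

$$a\le\operatorname{meas}m(La\omega(a))\le L\varphi(a)$$

for all small $a$, contrary to the hypothesis. Since $\hat\lambda\ge0$, the point $t_0$ must therefore be an endpoint. We treat $t_0=0$, the other case being symmetric. Then $\hat\lambda(t)\ge ct$ near $0$.

Letting $t\to0$ in (7) with $C=0$, we find $R(0,v')=h(0,v')\ge0$ for small $v'$ feasible at $0$. Let $v$ be small and feasible at $t$. Since $G(\hat u(0))=G(\hat u(t))=0$,

$$|G(\hat u(0)+v)-G(\hat u(t)+v)|\le Lt|v|.$$

By (15), there is $v'$ feasible at $0$ with $|v'-v|\le Lt|v|$. Thus $R(0,v)\ge-Lt|v|^2$. Next, differentiate the identity

$$R(t,v)=\int_0^1\big(\bar H_u(\hat x,\hat u+\eta v,\hat p,\hat\lambda)-\bar H_u(\hat x,\hat u,\hat p,\hat\lambda)\big)v\,d\eta$$

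with respect to $t$. This gives $|\partial_tR(t,v)|\le L|v|\omega(|v|)$. Hence

$$h(t,v)\ge P(t,v)-Lt|v|\omega(|v|),$$

and (13) implies $(*)$.

By compactness of $Z$, estimate $(*)$ holds on $A=m(\varepsilon)$ for small $\varepsilon$. Split $A=A_1\cup A_2$ according to the minimum in $(*)$, and put $N_i=\|v\chi_{A_i}\|_1$. The points within distance $N_2/(4\delta)$ of $\{0,1\}$ contribute at most $N_2/2$ to $\int_{A_2}|v|\,dt$. At the other points, $t(1-t)\ge N_2/(8\delta)$. Therefore

$$\int_Ah(t,v)\,dt\ge c\Big(\frac{N_1^2}{\operatorname{meas}A}+\frac{N_2^2}{\delta}\Big).$$

This gives (21) for small $\varepsilon$ and $\delta$. The argument of Step 7° completes the proof of Theorem 2.3. □

## 4. Proof of sharpness

We reduce Theorem 2.2 to the construction of a function of time and one or two control variables.

### Step 1°

Since gauges are doubling, there is a decreasing sequence $a_j\to0$ of powers of $2$ such that

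- in case (a), the ratio $\kappa(a_j)/\varphi(a_j)$ is bounded;
- in case (b), $\kappa(a_j)/\varphi(a_j)^{2/s-1}\to0$.

After passing to a subsequence, we may take $a_1\le1/4$ as small as needed and assume that

$$a_j\le2^{-j^2},\qquad\varphi(a_1)\le\tfrac14,\qquad\varphi(a_{j+1})\le\tfrac12\varphi(a_j).$$

Put $\nu=2$ if $U$ has a corner, and $\nu=1$ otherwise. In Steps 3°–5° we construct $\Phi\in C^{2,\omega}(\mathbb R\times\mathbb R^\nu)$, a measurable set $E\subset[0,1]$, and disjoint intervals $I_j\subset E$ of length $\varphi(a_j)$.

If $\nu=1$, set $\hat z(t)=0$ on $E$. If $\nu=2$, we shall have $E=\bigcup I_j$ and $\Phi_{z_2z_2}=2$, and we set $\hat z(t)=(0,a_j)$ on $I_j$. The following properties will hold, where $e_1$ denotes the first coordinate vector.

**(P1)** $\Phi\ge0$ on $\mathbb R\times[0,1]^\nu$, and $\Phi(t,\hat z(t))=0$ on $E$.

**(P2)** $\Phi(t,z)\ge c\,\kappa(|z-\hat z(t)|)\,|z-\hat z(t)|^2$ for $t\in E$ and $z\in[0,1]^\nu$.

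**(P3)** The function $\lambda(t)=\Phi_{z_1}(t,\hat z(t))$ is positive on $E$, and $\operatorname{meas}\{t\in E:\lambda(t)<\varepsilon\}=O(\mu(\varepsilon))$.

**(P4)** $\Phi(t,a_je_1)=a_j^2\kappa(a_j)$ on $I_j$.

### Step 2°

We first deduce the theorem from these properties. Choose a boundary point $\bar u$ of $U$, taking a corner if there is one. Number the constraints so that $I(\bar u)=\{1,\dots,l\}$. Then $l\ge\nu$.

Complete the functions $\xi_i=-G_i(u)$, $i\le l$, by affine functions vanishing at $\bar u$ to coordinates $\xi(u)$ in a small ball $V$ about $\bar u$. By Assumption 2.1, there is $u^*$ with $G_i(u^*)<0$ for all $i$. Shrink $V$ so that $u^*\notin\overline V$, the map $\xi$ is bi-Lipschitz with $|\xi|<1$ on $V$, and the other constraints are inactive there.

Choose $\psi\in C_c^\infty(V)$ with $0\le\psi\le1$ and $\psi=1$ near $\bar u$. Put

$$\Lambda(t,u)=\psi(u)\Big(\Phi(t,\xi_1,\dots,\xi_\nu)+\sum_{\nu<i\le l}\xi_i+\sum_{i>l}\xi_i^2\Big)+(1-\psi(u))|u-u^*|^2.$$

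For constants $T,M>0$, consider the problem

$$\begin{gathered}\dot x_1=1,\qquad\dot x_2=\psi(u)\xi_1(u),\qquad\dot x_3=\Lambda(x_1,u),\\ J=T|x(0)|^2+x_3(1)-x_3(0)-M(x_2(1)-x_2(0))^2.\end{gathered}\tag{22}$$

Its dynamics are of class $C^{2,\omega}$, and of class $C^\infty$ if $G$ and $\Phi$ are.

Define $\hat u=\xi^{-1}(\hat z,0)$ on $E$ and $\hat u=u^*$ elsewhere, and let $\hat x=(t,0,0)$. We take $a_1$ so small that $\{|\xi|\le2a_1\}$ is a compact subset of the region where $\psi=1$.

*First-order conditions.* By (P1), $\Lambda\ge0$ on $\mathbb R\times U$ and $\Lambda(t,\hat u(t))=0$. Hence $\Lambda_t(t,\hat u(t))=0$. Assumption 2.2 holds with $\hat p=(0,0,1)$, and $\hat u(t)$ minimizes $H=\Lambda$ over $U$. On $E$, the positive multipliers are $\hat\lambda_1=\lambda(t)$ and $\hat\lambda_i=1$ for $\nu<i\le l$. Outside $E$, all multipliers vanish.

*Assumption 2.4.* Part (ii) is (P3). Part (iii) follows from (P2), because the remaining coordinates contribute at least their squares to $\Lambda$ and $\kappa$ is doubling.

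*Coercivity.* In the coordinates $\xi$, the cone $\mathcal K(t)$ for $t\in E$ is spanned by the axes $\xi_i$, $i>l$, together with the axis $\xi_2$ if $\nu=2$. On this subspace the Hessian of $\bar H$ is twice the identity. Since $\bar H_u=0$, this Hessian transforms as a quadratic form under the change of coordinates. Thus $Q(t,v)\ge c|v|^2$ on $\mathcal K(t)$, and the same is clear outside $E$.

For $w\in K$, the components $x_1$ and $x_2$ are constant. Young's inequality therefore gives

$$\Omega(w)\ge2T|x(0)|^2+c\|u\|_2^2-L|x_1(0)|^2.$$

Assumption 2.3 holds for large $T$, whatever the value of $M$.

*Competing pairs.* Let $u_j=\xi^{-1}(a_je_1)$ on $I_j$ and $u_j=\hat u$ elsewhere. Let $w_j$ be the admissible pair with this control and initial state $0$. Then $w_j\to\hat w$ in $\mathcal W$. By (P4),

$$J(w_j)-J(\hat w)=a_j^2\varphi(a_j)\big(\kappa(a_j)-M\varphi(a_j)\big),\qquad\|u_j-\hat u\|_s^2\ge c\,a_j^2\varphi(a_j)^{2/s}.\tag{23}$$

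In case (a), a large $M$ makes all these increments negative. In case (b), relation (23) contradicts (9). It remains to construct $\Phi$.

### Step 3°

Let $\nu=2$. Choose a nonnegative $\zeta\in C_c^\infty((1,2))$ equal to $1$ on $[5/4,7/4]$, and put

$$\tau(t)=\sum_ja_j\zeta(2^jt),\qquad\pi(t)=\sum_ja_j\kappa(a_j)\zeta(2^jt).$$

Both functions are $C^\infty$, because $a_j\le2^{-j^2}$. Since $\varphi(a_j)\le2^{-j-1}$, we can place $I_j$ inside $2^{-j}[5/4,7/4]$. Set $E=\bigcup I_j$ and

$$\Phi(t,z)=(z_1+z_2-\tau(t))^2+2z_1z_2+\pi(t)z_1.$$

Properties (P1) and (P4) are immediate. On $I_j$ we have $\lambda\ge a_j=a_j\omega_*(a_j)$. Hence

$$\operatorname{meas}\{t\in E:\lambda(t)<\varepsilon\}\le\sum_{j:\ a_j\omega_*(a_j)<\varepsilon}\varphi(a_j)\le2\mu(\varepsilon),$$

which is (P3).

For (P2), let $t\in I_j$, $a=a_j$, $z\ge0$ and $D=|z-(0,a)|$. If $z_1\le D/4$, then $|z_2-a|\ge3D/4$. If $D\ge4a$, then $z_1+z_2\ge D-a$. In both cases $|z_1+z_2-a|\ge D/2$. In the remaining case, $z_1>D/4$ and $a>D/4$, and we use the term $\pi z_1=a\kappa(a)z_1$. Therefore

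$$\Phi(t,z)\ge\min\Big\{\frac{D^2}{4},\ \frac{D^2}{16}\,\kappa\Big(\frac D4\Big)\Big\},\tag{24}$$

and (P2) follows.

### Step 4°

Let $\nu=1$ and $\omega(a)=a$, so that $\kappa(a)=O(a)$. With $\tau$, $\pi$, $I_j$ and $E$ as in Step 3°, take the $C^\infty$ function

$$\Phi(t,z)=z\big((z-\tau(t))^2+\pi(t)\big).$$

Again (P1) and (P4) are immediate. On $I_j$ we have $\lambda\ge a_j^2=a_j\omega_*(a_j)$, which gives (P3) as before.

For $t\in I_j$, we have $\Phi\ge z^3/4$ if $z\ge2a_j$, and $\Phi\ge z^2\kappa(z/2)/2$ if $0\le z\le2a_j$. This proves (P2).

### Step 5°

Finally, let $\nu=1$ and let $\omega$ be arbitrary. Define $W$ by $W''(z)=\omega(|z|)$ and $W(0)=W'(0)=0$. By concavity, $W\in C^{2,\omega}$ and

$$\tfrac16z^2\omega(z)\le W(z)\le\tfrac12z^2\omega(z),\qquad z\ge0.$$

Choose $\eta\in C_c^\infty((-\frac12,\frac12))$ with $0\le\eta\le1$ and $\eta(0)=1$. For $b\in\{\frac14,\frac18,\dots\}$, put

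$$\Psi_b(z)=b\,\omega(b)\,z\,\eta(z/b)+\big(b^2\kappa(b)-W(z)\big)\eta(z/b-1).$$

The function $W+\Psi_b$ vanishes at $0$, has derivative $b\omega(b)$ there, and equals $b^2\kappa(b)$ at $b$. For $z\ge0$, it is bounded below by a convex combination of $W(z)$ and $b^2\kappa(b)$, in which the second term occurs only for $z\le2b$. Since $\kappa=O(\omega)$, we obtain, uniformly in $b$,

$$W(z)+\Psi_b(z)\ge c\,\kappa(z)z^2,\qquad0\le z\le1.\tag{25}$$

We join these functions by a partition of unity in time. Put

$$t_b=2b+\sum_{j:\ a_j\le b}\varphi(a_j)\le1.$$

For $b=a_j$, let $I_j=[t_{b/2}+b,\ t_b]$. This interval has length $\varphi(a_j)$.

Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\Theta_b(t)=\Theta\Big(\frac{t-t_{b/2}}b\Big),\qquad\Theta_{1/2}=0,\qquad\zeta_b=\Theta_b-\Theta_{2b}.$$

The functions $\zeta_b$ are nonnegative, vanish for $t\le0$, and sum to $1$ for $t>0$. Each point lies in at most three of their supports. Moreover, $\zeta_{a_j}=1$ on $I_j$, and $|\zeta_b^{(i)}|\le Lb^{-i}$ for $i\le3$. Set

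$$\Phi(t,z)=W(z)+\sum_b\zeta_b(t)\Psi_b(z).$$

To check smoothness, note that the derivatives of $\zeta_b\Psi_b$ of order $i\le2$ are bounded by $Lb^{2-i}\omega(b)$. In view of the bounded overlap, the series converges in $C^2$.

Consider two points at distance $D$. If $D\ge b$, the second derivatives of $\zeta_b\Psi_b$ at these points differ by at most $L\omega(b)\le L\omega(D)$. If $D\le b$, the Leibniz rule bounds the difference by

$$L\omega(D)+LD\,\omega(b)/b\le 2L\omega(D),$$

where we used concavity. At most six terms contribute at the two points, so $\Phi\in C^{2,\omega}$.

Properties (P1), (P2) and (P4) follow from the properties of $W+\Psi_b$ and (25), for any $E$ with $\bigcup I_j\subset E\subset(0,1]$. The function

$$\lambda(t)=\sum_b\zeta_b(t)\,b\,\omega(b)$$

is positive for $t>0$ and is at least $b\omega(b)$ for $t\ge t_b$. Hence

$$\operatorname{meas}\{t\in E:\lambda(t)<b\omega(b)\}\le\begin{cases}2\varphi(b)&\text{if }E=\bigcup I_j,\\ 2\varphi(b)+2b&\text{if }E=(0,1].\end{cases}$$

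Consecutive numbers $b\omega(b)$ differ by a factor of at most $4$, and $\mu$ is doubling. Thus (P3) always holds for $E=\bigcup I_j$. If $a=O(\varphi(a))$, it also holds for $E=(0,1]$, in which case $\hat u=\bar u$ almost everywhere. This proves Theorem 2.2. □

**Remark 4.1** In the generality of Osmolovskii (2022), with $C^2$ data and no rate for $\operatorname{meas}m(\varepsilon)$, condition (5) cannot be replaced by (7) for any gauge $\kappa$. Indeed, apply Theorem 2.2(a) with a concave gauge $\omega$ majorizing $\kappa$ near zero and with $\mu(\varepsilon)=\kappa(\sqrt\varepsilon)$.

**Remark 4.2** We have not treated endpoint constraints, and we have not determined the best Lebesgue exponent in the setting of Theorem 2.3. For sets with corners, the general counterexamples use discontinuous controls. Example 2.2 gives a smooth control at the critical exponent for $\alpha=1$, but the full criterion for continuous controls on such sets is not settled here.

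## References

Bonnans, J.F., Dupuis, X. and Pfeiffer, L. (2014) Second-order sufficient conditions for strong solutions to optimal control problems. *ESAIM: Control Optim. Calc. Var.* **20**, 704–724.

Bonnans, J.F. and Osmolovskii, N.P. (2010) Second-order analysis of optimal control problems with control and initial-final state constraints. *J. Convex Anal.* **17**, 885–913.

Casas, E., Wachsmuth, D. and Wachsmuth, G. (2017) Sufficient second-order conditions for bang-bang control problems. *SIAM J. Control Optim.* **55**, 3066–3090.

Christof, C. and Wachsmuth, G. (2018) No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28**, 2097–2130.

Dunn, J.C. and Tian, T. (1992) Variants of the Kuhn–Tucker sufficient conditions in cones of nonnegative functions. *SIAM J. Control Optim.* **30**, 1361–1384.

Glaeser, G. (1963) Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13**, 203–210.

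Milyutin, A.A. and Osmolovskii, N.P. (1998) *Calculus of Variations and Optimal Control.* Translations of Mathematical Monographs **180**. American Mathematical Society, Providence.

Osmolovskii, N.P. (2012) Second-order optimality conditions for control problems with linearly independent gradients of control constraints. *ESAIM: Control Optim. Calc. Var.* **18**, 452–482.

Osmolovskii, N.P. (2022) A second-order sufficient condition for a weak local minimum in an optimal control problem with an inequality control constraint. *Control and Cybernetics* **51**, 151–169.

Osmolovskii, N.P. and Veliov, V.M. (2023) On the strong subregularity of the optimality mapping in an optimal control problem with pointwise inequality control constraints. *Appl. Math. Optim.* **87**, Article 43.

Wachsmuth, D. and Wachsmuth, G. (2022) Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$. *J. Nonsmooth Anal. Optim.* **3**.
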